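# Equality Constraints Let a Seven-State Markov Chain Evaluate Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Repetitions can be imposed on a Markov sequence by requiring given positions to carry equal values. Rivaud, Pachet and Roy proved that deciding whether such a sequence exists with positive probability is NP-complete, and that counting these sequences is #P-complete. We give a short proof that uses only the circuit form of the Cook–Levin theorem. The Markov chain is fixed, homogeneous and has seven states, and the reduction writes one twelve-letter word for each gate of a circuit. No graph has to be unwrapped and no factors have to be normalized. A single bijection yields the hardness of decision, of counting and of exact inference. It also rules out polynomial-time sampling unless NP = RP.

**Keywords**

Markov chain, Equality constraint, Boolean circuit, Parsimonious reduction, Inference.

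## 1 Introduction

A Markov model trained on text or music reproduces the local features of its corpus. Global features, such as the return of a theme, have to be added as constraints [9]. Some constraints are cheap: under a regular constraint, given by a deterministic automaton, exact sampling still takes polynomial time [11].

Equalities between distant positions behave differently. Rivaud, Pachet and Roy [13, Proposition 1] showed that they make the decision problem NP-complete and the counting problem #P-complete. Their proof also covers inference. It starts from the hardness of binary constraint satisfaction problems (CSPs) and has three stages:

1. The constraint graph is unwrapped into a chain with dummy edges, and the copies of each vertex are tied by equalities.
2. Belief propagation normalizes the chain into a Markov model, whose transitions depend on the instance and, in general, on the position.
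3. The number of solutions is recovered from a partition function and a product of conditional probabilities, one for each equality.

The only other proof we know is a sketch by Rivaud and Pachet [12], which follows the same plan with an Eulerian path in the first stage.

The proof below needs none of these stages. It fixes one small chain in advance and uses the equalities to write a circuit on it. The conclusion is stronger, since the model is no longer part of the input.

Several of the ideas are borrowed. Tying copies of a variable by equalities comes from [13]. Giving each wire a variable is Tseitin's encoding [16], and giving each gate a variable that holds its inputs is the hidden-variable encoding of CSPs (see [2]). Reading the fraction of satisfying assignments as a probability is classical for Bayesian networks [6, 14]. Pachet and Roy [10] recently did this for autoregressive models that are powerful enough to evaluate a formula themselves. Our contribution is the fixed chain, in which the length of a return trip selects the wire being read.

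## 2 Markov Models, Equalities and Patterns

A *Markov model* on a finite set of states gives the sequence $s_1,\dots,s_n$ the probability
$$\mathbb P(X_1=s_1,\dots,X_n=s_n)=\pi(s_1)\prod_{i=1}^{n-1}T_i(s_i,s_{i+1}).$$
The initial distribution $\pi$ and the stochastic matrices $T_i$ have rational entries. The model is *homogeneous* if all the $T_i$ are equal.

An instance consists of a model, a length $n$ written in unary, and a set $\mathcal C$ of constraints of the form $X_i=X_j$. A *solution* is a sequence of positive probability that satisfies $\mathcal C$. We consider three problems.

- **Decision:** is there a solution?
- **Counting:** how many solutions are there?
- **Inference:** compute $\mathbb P(\mathcal C)$, or compute a marginal $\mathbb P(X_t=s\mid\mathcal C)$ when $\mathbb P(\mathcal C)>0$.

It is convenient to describe $\mathcal C$ by a *pattern*, that is, a word of length $n$ made of names and of the wildcard $*$. Positions bearing the same name must carry the same state, and wildcards are unconstrained. For example, $u\,v*u\,v$ stands for $\{X_1=X_4,\ X_2=X_5\}$. The problem first arose from such patterns in Conklin's work on chord sequences [5]. Words whose variables stand for single letters are also studied in [3].

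Section 3 contains the whole proof. Section 4 draws the consequences for sampling, and Section 5 looks at smaller sets of states.

## 3 Complexity of Decision, Counting and Inference Problems

For a Boolean circuit $\Gamma$ with one output, let $\#\Gamma$ be the number of input assignments that it accepts. We use one outside result, the Cook–Levin theorem for circuits [1, Chapters 6 and 17]:

> Deciding whether $\#\Gamma>0$ is NP-complete, and computing $\#\Gamma$ is #P-complete under parsimonious (count-preserving) reductions.

A *wire* is an input of the circuit or the output of a gate. We may assume that all gates are two-input NAND gates. We may also assume that every input feeds a gate, by adding gates whose outputs are ignored. Neither change affects $\#\Gamma$.

**The model $\mathcal M$.** Its states are the seven binary words of length at most two: the empty word $\varepsilon$, two bits and four pairs. It starts at $X_1=1$. For bits $a,b$, its transitions are:

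| Move | Transition | Probability |
|---|---|---|
| load | $\varepsilon\to ab$ | $1/4$ |
| shift | $ab\to bc$, where $c=\mathrm{NAND}(a,b)$ | $1/2$ |
| read | $ab\to a$ | $1/2$ |
| clear | $a\to\varepsilon$ | $1$ |

**Proposition 1.** *For Markov models under binary equality constraints:*

1. *the decision problem is NP-complete;*
2. *the counting problem is #P-complete under parsimonious reductions;*
3. *both inference problems are #P-hard, and are solvable in polynomial time with a #P oracle.*

*All three statements remain true when the model is fixed to be $\mathcal M$.*

*Proof.* **Upper bounds.** A solution can be checked in polynomial time, so decision is in NP and counting is in #P. If $D$ is the product of the denominators in the model, then $X$ can be generated in polynomial time from a uniform seed in $\{1,\dots,D\}^n$. Each probability to be inferred is thus a ratio of two #P counts of seeds.

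**Three walks.** To go from $\varepsilon$ back to $\varepsilon$, the chain $\mathcal M$ must load, shift zero or more times, read and clear. This takes at least three steps, so a walk of at most five steps from $\varepsilon$ to $\varepsilon$ cannot visit $\varepsilon$ in between. The walks of three, four and five steps from $\varepsilon$ to $\varepsilon$ are therefore exactly
$$
\begin{array}{ll}
\varepsilon,\ ab,\ \boldsymbol a,\ \varepsilon & \text{with probability } 2^{-3},\\
\varepsilon,\ ab,\ bc,\ \boldsymbol b,\ \varepsilon & \text{with probability } 2^{-4},\\
\varepsilon,\ ab,\ bc,\ cd,\ \boldsymbol c,\ \varepsilon\quad & \text{with probability } 2^{-5},
\end{array}
\tag{1}
$$
where $a,b$ are arbitrary bits, $c=\mathrm{NAND}(a,b)$ and $d=\mathrm{NAND}(b,c)$.

**The pattern.** Let $\Gamma$ have $k$ inputs and gates $g_1,\dots,g_m$. Use its wires, its gates and a separator $\diamond$ as distinct names. For a gate $g$ with input wires $x,y$ and output wire $z$, put
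$$B_g\;=\;g\ \ x\ \ {\diamond}\quad g\ \ {*}\ \ y\ \ {\diamond}\quad g\ \ {*}\ \ {*}\ \ z\ \ {\diamond}.$$
Let $\mathcal C$ be the set of equalities of the pattern ${*}\ {\diamond}\ B_{g_1}\cdots B_{g_m}$. This pattern has length $12m+2$, and $\mathcal C$ is built in polynomial time.

**The bijection.** Every solution begins with $1,\varepsilon$, so every $\diamond$ carries $\varepsilon$. Each block $B_g$ then consists of the three walks (1), and they load the same pair $ab$ because the name $g$ is repeated. Hence $x,y,z$ carry the bits $a$, $b$, $\mathrm{NAND}(a,b)$. So a solution assigns bits to the wires in agreement with every gate, and by (1) these bits determine the solution.

Conversely, take any wire values that agree with every gate. Start with $1,\varepsilon$ and fill each block with the walks (1), where $a,b$ are the values of the gate's input wires. The result satisfies $\mathcal C$ and has probability $(2^{-3}2^{-4}2^{-5})^m=2^{-12m}$.

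Each input assignment extends to such wire values in exactly one way. Thus $\mathcal C$ has $2^k$ equally likely solutions, one for each evaluation of $\Gamma$.

**Conclusion.** Let $t$ be a position bearing the name of the output wire, and let $\mathcal C'=\mathcal C\cup\{X_t=X_1\}$. Since $X_1=1$, the new equality keeps exactly the accepting evaluations. Therefore
$$
\#\{\text{solutions of }\mathcal C'\}=\#\Gamma,\qquad
\mathbb P(\mathcal C')=\frac{\#\Gamma}{2^{12m}},\qquad
\mathbb P(X_t=1\mid\mathcal C)=\frac{\#\Gamma}{2^{k}}.
$$
The first identity gives the hardness in statements 1 and 2. The other two give the hardness in statement 3, each with a single query. ∎

**Example.** For the circuit with one gate $z=\mathrm{NAND}(x,y)$, the pattern and its four solutions are shown below. The columns $x,y,z$ form the truth table of the gate. The extra equality $X_{13}=X_1$ removes the last row.

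| ∗ | ⋄ | g | x | ⋄ | g | ∗ | y | ⋄ | g | ∗ | ∗ | z | ⋄ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| 1 | ε | 00 | **0** | ε | 00 | 01 | **0** | ε | 00 | 01 | 11 | **1** | ε |
| 1 | ε | 01 | **0** | ε | 01 | 11 | **1** | ε | 01 | 11 | 10 | **1** | ε |
| 1 | ε | 10 | **1** | ε | 10 | 01 | **0** | ε | 10 | 01 | 11 | **1** | ε |
| 1 | ε | 11 | **1** | ε | 11 | 10 | **1** | ε | 11 | 10 | 01 | **0** | ε |

## 4 Consequences for Sampling

**Corollary 2.** *Unless NP = RP, no randomized polynomial-time algorithm returns a solution with probability at least $1/2$ on every solvable instance with model $\mathcal M$. In particular, none samples exactly from $\mathbb P(\cdot\mid\mathcal C)$ on all these instances.*

*Proof.* Run the algorithm on $\mathcal C'$, stop it at its time bound, and accept if it has returned a solution. This never accepts when $\#\Gamma=0$, and accepts with probability at least $1/2$ otherwise. ∎

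**Remark.** The abstract of [13] describes the result as #P-hardness of exact sampling. The proposition and proof in that paper concern decision, counting and inference, which are the problems treated above. In particular, the marginals needed to sample the variables one at a time, in an arbitrary prescribed order, are #P-hard to compute.

We do not claim that #P reduces to merely receiving independent exact samples, because this would collapse the polynomial hierarchy. Indeed, a uniform witness of any NP relation can be generated in randomized polynomial time with an NP oracle, with an exponentially small probability of reporting failure [4]. Applied to the seeds that produce solutions, this gives an exact sampler. Such a reduction would then give $\mathrm P^{\#\mathrm P}\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p$, while $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$ by Toda's theorem [15].

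## 5 Specific Cases: Fewer States

This section is not used in Proposition 1. It shows that the number of states can be lowered if one cites more and accepts Turing reductions for counting.

### 5.1 Three States

Deciding whether a graph is 3-colourable is NP-complete [7], and counting its proper 3-colourings is #P-complete under Turing reductions [8]. Specializing the unwrapping idea of [12, 13] to these problems gives the following.

**Proposition 3.** *For the simple random walk on a triangle, started uniformly, the decision problem is NP-complete and the counting problem is #P-complete under Turing reductions.*

*Proof.* Let $G$ be a graph with at least one edge. An edge joining two components multiplies the number of proper 3-colourings by $2/3$, so we may assume that $G$ is connected. Use as the pattern a walk $v_1\cdots v_n$ that traverses every edge twice, found by depth-first search.

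The sequences satisfying the equalities are the words $f(v_1)\cdots f(v_n)$, one for each map $f$ from the vertices to the three states. Such a word has positive probability exactly when consecutive letters differ, that is, when $f$ is a proper colouring. The upper bounds are those of Proposition 1. ∎

This argument leaves the encoding of computation to the cited colouring theorems. It also cannot give parsimonious completeness, since by symmetry every count for this chain is a multiple of three.

### 5.2 Two States

With two states, the decision problem is in P. Treat the $X_i$ as Boolean variables. A forbidden initial state is a unit clause, a forbidden transition is a 2-clause, and an equality is a pair of 2-clauses. The problem is thus an instance of 2-SAT. Unless P = NP, three is the least number of states for which decision is NP-complete.

## 6 Discussion

The hardness of equality constraints can be read from the three walks in (1). The chain supplies a single NAND gate, and the equalities copy this gate and connect the copies.

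Each stage of the earlier proofs disappears for a simple reason. Every block leaves from $\varepsilon$ and returns to it, so the gates can be listed in any order and no traversal is needed. The chain is stochastic from the outset, so nothing is normalized. All solutions have the same known probability, so inference gives the count directly.

The construction also separates inference from sampling. Under the constraints $\mathcal C$ of Section 3, an exact sample is obtained by evaluating $\Gamma$ on a uniformly random input, although one marginal of the same distribution is #P-hard to compute. Adding the single equality $X_t=X_1$ makes it NP-hard to find any solution.
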